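# The Exponent of Trimmed Regression, with Applications to RANSAC and Sparse Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trimmed regression fits a model with $p$ parameters to the best $h$ of $n$ observations. Exact algorithms search through the candidate models or through the candidate outliers. We show that both searches are essentially unavoidable under the Strong Exponential Time Hypothesis (SETH). For every fixed $p\ge2$, least trimmed squares, least median of squares and consensus maximization require time $n^{p-o(1)}$. For the last two problems this matches known algorithms. For least trimmed squares we give an algorithm that matches it on average over $h$. We also show that deciding whether $k$ deletions make a linear system consistent, or whether a linear system has a $k$-sparse solution, requires time $n^{(1-o(1))k}$ as $k$ grows. Earlier bounds of this strength rested on the affine degeneracy conjecture. We derive the asymptotic exponent of that conjecture from SETH for nonvertical hyperplanes.

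## 1 Introduction

Outliers are easy to recognize once a good model is known, and a good model is easy to fit once the outliers are gone. Trimmed estimation performs both tasks at once. Given observations $(a_i,y_i)\in\mathbb Q^p\times\mathbb Q$ with losses $f_i(x)=(y_i-\langle a_i,x\rangle)^2$, the *least trimmed squares* (LTS) estimator solves

$$\operatorname*{minimize}_{x\in\mathbb R^p}\ \sum_{i=1}^h f_{i:n}(x),\tag{1}$$

where $f_{1:n}(x)\le\dots\le f_{n:n}(x)$ are the sorted losses and $h$ is the *coverage*. Three relatives of (1) are widely used.

- *Least quantile of squares* (LQS) minimizes $f_{h:n}(x)$. The case $h\approx n/2$ is least median of squares.
- *Penalized trimming* minimizes $\sum_i\min\{f_i(x),\tau\}$, so that it pays $\tau$ for each discarded point.
- *Consensus maximization*, the goal of RANSAC [14], maximizes the number of observations that are fitted. We use exact fits.

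LTS and LQS go back to Rousseeuw [28]. For a line in the plane, Hössjer [21] computes LTS in time $O(n^2\log n)$. For general $p$, Mount et al. [26] compute it in time $O(n^{p+1})$, and the same exponent appears in the recent branch-and-bound method of [25]. LQS takes time $O(n^p\log n)$ [12]. The other two problems can be solved in time $O(n^p)$ by traversing an arrangement of hyperplanes [10].

These costs have driven practice toward local methods such as FAST-LTS [29]. Aravkin and Davis [2] cite the cost of exact LTS, and of RANSAC, in motivating their stochastic method SMART, which reaches an $\varepsilon$-stationary point with $O(n+n^{2/3}/\varepsilon)$ gradient evaluations. Their guarantee is local, and it leaves a basic question open:

> how much of the exhaustive search is needed to trim globally?

Two kinds of partial answers are known. First, the problems are NP-hard when $p$ is part of the input [4], and consensus maximization needs time $n^{\Omega(p)}$ under the Exponential Time Hypothesis [9, 16]. These results leave room for an $n^{p/100}$ algorithm, and they say nothing about any particular $p$. Second, sharper bounds [12, 20, 26] follow from the *affine degeneracy conjecture*, which asserts that about $n^p$ time is needed to detect $p+1$ points on a hyperplane in $\mathbb R^p$.

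That conjecture is close to a restatement of the question. It is supported by lower bounds for restricted decision trees [13] and by reductions from $(p+1)$-SUM [11, 15]. These reductions give only about half of the exponent, because SUM problems can be solved by meeting in the middle. In this paper we obtain the full exponent from the hardness of satisfiability.

### 1.1 Contributions

**The Exponent in Every Fixed Dimension.** Under SETH,

> for every $p\ge2$, all four problems require time $n^{p-o(1)}$

(Theorem 2). This holds for every fixed trimming fraction, and already for fitting a polynomial to points in the plane. Allowing any multiplicative error in LTS or LQS lowers the bound only to $n^{p-1-o(1)}$, which matches the approximation algorithms of [12, 26].

**A Matching Algorithm for LTS.** We give an exact algorithm whose cost on any dataset, averaged over $h$, is $O(n^{p+\varepsilon})$ (Theorem 1). Our lower bound applies to this average too.

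**No Meeting in the Middle.** When $p$ is large and only $k$ observations are discarded, one can enumerate the outliers in time $n^{k+O(1)}$. Over a fixed finite field, the noiseless version of this problem takes only $n^{k/2+O(1)}$ time. Over the rationals we show that, under SETH,

> finding $k$ outliers in noiseless data requires time $n^{(1-o(1))k}$

(Theorem 3). The same bound holds for exact $k$-sparse recovery. For that problem, $k$-SUM gives the exponent $k/2$ [20]. Gupte and Vaikuntanathan [18] obtained the exponent $k$ for *noisy* sparse regression, from a weighted clique conjecture for the squared loss and from SETH for other norms. A noiseless bound covers all of these losses and every multiplicative approximation.

**Organization.** Section 2 describes the algorithm. Section 3 states our guarantees, explains the reductions, and credits the ideas they use. The proofs are in the appendices.

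### 1.2 Notation

The quantities $p$, $k$ and $\varepsilon\in(0,1)$ are constants, and $O(\cdot)$ may depend on them. Upper bounds count arithmetic operations, as in [12, 26]. Lower bounds concern bounded-error randomized algorithms on a word RAM, with rational inputs of $O(\log n)$ bits. They hold even for comparing the optimal value with a given threshold. In *polynomial regression* the data are points $(c_i,y_i)$ in the plane, and $a_i=(1,c_i,\dots,c_i^{p-1})$.

**Assumption 1 (SETH [22]).** For every $\eta>0$ there is a $\kappa$ such that no randomized algorithm decides $\kappa$-SAT on $m$ variables in time $O(2^{(1-\eta)m})$.

A *$(\kappa,\Delta)$-formula* is a CNF formula in which each clause has between $1$ and $\kappa$ literals, on distinct variables, and each variable occurs in at most $\Delta$ clauses. The sparsification lemma [5, 23] turns Assumption 1 into the following statement.

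> **(H)** For every $\eta>0$ there are $\kappa,\Delta$ such that satisfiability of $(\kappa,\Delta)$-formulas on $m$ variables cannot be decided in time $O(2^{(1-\eta)m})$.

We always color the variables of such a formula greedily with $K=\kappa\Delta+1$ colors, so that the variables of each clause have distinct colors.

## 2 Algorithm

We search jointly over the model $x$ and a cutoff $t$ for the absolute residuals. Observation $i$ defines two hyperplanes $t=\pm(y_i-\langle a_i,x\rangle)$ in $\mathbb R^{p+1}$. Their arrangement has $O(n^{p+1})$ cells, but a small region of it is relevant to only a few values of $h$. The algorithm subdivides space and abandons the regions that are irrelevant to the requested $h$.

**Algorithm 1.** Call $\mathrm{Search}(\mathbb R^{p+1})$ and return the best recorded point. The procedure $\mathrm{Search}(\sigma)$ is:

1. If $h<n_{\rm in}$ or $h>n_{\rm in}+n_{\rm tie}+|U|$, return.
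2. If $U=\emptyset$, minimize $q(x)+(h-n_{\rm in})t^2$ over the closure of $\sigma$, record the result, and return.
3. Otherwise cut $\sigma$, and call $\mathrm{Search}$ on each piece.

### 2.1 Implementation and Features

**Cells.** A *cell* is a relatively open, possibly unbounded, simplex of any dimension. A hyperplane *crosses* a cell if it meets the cell without containing it.

**Bookkeeping.** The list $U$ holds the observations that have a hyperplane crossing $\sigma$. For every other observation, the sign of $|y_i-\langle a_i,x\rangle|-t$ is constant on $\sigma$. We let $n_{\rm in}$ and $n_{\rm tie}$ count those with negative and zero sign. The quadratic $q$ is the sum of $f_i$ over those with negative sign. A piece of $\sigma$ obtains its own data from those of $\sigma$ in $O(|U|+1)$ operations.

**Cuttings.** Step 3 uses the cutting lemma [6, 7]: there is a constant $C=C(p)$ such that, for each fixed $r\ge2$, a cell $\sigma$ crossed by $s$ hyperplanes can be partitioned in $O(s)$ operations into at most $Cr^{\dim\sigma}$ cells, each crossed by at most $s/r$ of them.

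## 3 Complexity Theory

Table 1 collects our results. Section 3.1 treats each fixed number of parameters. Section 3.2 treats very small and very large coverage.

| Problem | Upper bound | Time ruled out by SETH |
|---|---|---|
| LTS line in the plane | $n^2\log n$ [21] | $n^{2-\varepsilon}$ |
| LTS, averaged over $h$ | $n^{p+\varepsilon}$ (Theorem 1) | $n^{p-\varepsilon}$ |
| LTS, $h=\lfloor\alpha n\rfloor$ | $n^{p+1}$ [26] | $n^{p-\varepsilon}$ |
| LQS, $h=\lfloor\alpha n\rfloor$ | $n^p\log n$ [12] | $n^{p-\varepsilon}$ |
| Consensus, penalized trimming | $n^p$ [10] | $n^{p-\varepsilon}$ |
| Approximate LTS and LQS, $h=\lfloor\alpha n\rfloor$ | $n^{p-1+o(1)}$ [12, 26] | $n^{p-1-\varepsilon}$ |
| Exact fit to $p+1$ observations | $n^p$ [10] | $n^{(1-\varepsilon)p}$, $p$ large |
| $k$ outliers, $k$-sparse recovery | $n^{k+O(1)}$ | $n^{(1-\varepsilon)k}$, $k$ large |

*Table 1. Complexity of trimmed regression. The last column is proved in Theorems 2 and 3.*

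### 3.1 A Fixed Number of Parameters

We prove the first theorem in Appendix A and the second in Appendix B.

**Theorem 1 (Exact LTS for Typical Coverage).** *Fix $p\ge1$ and $\varepsilon$, and choose $r$ with $C\le r^{\varepsilon/2}$. Algorithm 1 solves (1) exactly. On every dataset, its cost $T(h)$ at coverage $h$ satisfies*

$$\frac1n\sum_{h=1}^nT(h)=O(n^{p+\varepsilon}).$$

In particular, the cost is $O(n^{p+\varepsilon})$ for 99% of the values of $h$.

**Theorem 2 (Lower Bounds in Every Dimension).** *Suppose SETH holds. Fix $p\ge2$, $\varepsilon$, and $\alpha\in(0,1)$. The following hold, even for polynomial regression.*

1. ***Consensus.** There is a constant $R$ such that no $O(n^{p-\varepsilon})$ algorithm decides whether $R$ observations can be fitted exactly. Penalized trimming has no $O(n^{p-\varepsilon})$ algorithm either.*
2. ***Exact Trimming.** Neither LTS nor LQS with $h=\lfloor\alpha n\rfloor$ has an $O(n^{p-\varepsilon})$ algorithm.*
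3. ***Typical Coverage.** No algorithm for LTS or LQS has, on every dataset, an average running time of $O(n^{p-\varepsilon})$ over $h\in[n/2,n]$.*
4. ***Approximation.** If $p\ge3$, no $O(n^{p-1-\varepsilon})$ algorithm decides whether the LTS or LQS value at $h=\lfloor\alpha n\rfloor$ is zero.*

The reduction stores a truth assignment in the values $\varphi(0),\dots,\varphi(p-1)$ of a polynomial, using residues modulo coprime integers. Encoding assignments by residues goes back to Stockmeyer and Meyer [31], and splitting them into equal parts is standard under SETH [27]. The new step is that a single evaluation $\varphi(c)$ can read a different stored value modulo each modulus, while $c$ stays very small. A clause that involves several parts can therefore be tested with about $2^{m/p}$ data points.

When a fraction $\omega$ of the data are inliers, RANSAC draws about $\omega^{-p}$ samples. No algorithm can reduce this exponent.

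**Corollary 1 (RANSAC's Exponent).** *Suppose SETH holds and $p\ge2$. Given $n$ points, of which $\omega n$ have distinct abscissae and lie on a polynomial of degree less than $p$, no algorithm finds such a polynomial in time $O(n+\omega^{-p+\varepsilon})$.*

Indeed, such an algorithm would decide the instances of Part 1, whose points are distinct: take $\omega=R/n$, stop at the time bound, and check the output.

### 3.2 Minimal Samples and Few Outliers

The constant $R$ in Theorem 2 may be much larger than $p$. A different reduction reaches the smallest meaningful coverage, $h=p+1$, and also the opposite extreme. We prove it in Appendix C.

**Theorem 3 (No Meeting in the Middle).** *Suppose SETH holds. For every $\varepsilon$ there is a $k_0$ such that, for each $k\ge k_0$, none of the following problems has an $O(n^{(1-\varepsilon)k})$ algorithm.*

1. ***Minimal Consensus.** Given $n$ equations $\langle a_i,x\rangle=y_i$ in $k$ unknowns, with all $a_i\ne0$, decide whether $k+1$ of them have a common solution.*
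2. ***Sparse Recovery.** Given $A\in\mathbb Z^{(k+1)\times n}$ and $b\in\mathbb Z^{k+1}$, decide whether $b$ is a linear combination of at most $k$ columns of $A$.*
3. ***Few Outliers.** With $p$ unrestricted, decide whether (1) has value zero at $h=n-k$.*

**Corollary 2 (Nonvertical Affine Degeneracy).** *Suppose SETH holds. For every $\varepsilon$ and all large $p$, no $O(n^{(1-\varepsilon)p})$ algorithm decides whether $p+1$ of $n$ points in $\mathbb Q^p$ lie on a nonvertical hyperplane.*

Reductions from $k$-SUM add up the choices made by $k$ parts of a solution. Ours multiplies them: the selected equations form a triangular system, and solving it evaluates a shallow arithmetic circuit. Each integer in the circuit carries many Boolean computations at once, and the output is short enough to be guessed.

Guessing a short aggregate comes from [1] and from the reductions of Williams [33] and Chen [8] for geometric problems on pairs of points. Our packing of bits into integers (Lemma 3) is a number field code in the sense of [19, 24]. We recall that Saha, Xu and Ye [30] use number fields for a similar purpose, and we claim no novelty for that device. The new parts are the triangular system and the proof that all other selections of equations fail (Lemma 4).

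## 4 Conclusion

Under SETH, exact trimming with $p$ parameters costs $n^{p-o(1)}$, and locating $k$ outliers costs $n^{(1-o(1))k}$. A method that runs in nearly linear time, as local methods like that of [2] aim to, cannot be globally optimal on all inputs, even when it only fits a line.

Two gaps remain. For LTS with $p\ge3$ and the worst value of $h$, we only know that the exponent lies between $p$ and $p+1$. Also, the instances of Corollary 2 have many points on vertical hyperplanes, so we do not prove the original affine degeneracy conjecture.

## References

1. S. Aaronson, A. Wigderson. Algebrization: a new barrier in complexity theory. *ACM Trans. Comput. Theory*, 2009.
2. A. Aravkin, D. Davis. A SMART stochastic algorithm for nonconvex optimization with applications to robust machine learning. arXiv:1610.01101.
3. W. Banaszczyk. New bounds in some transference theorems in the geometry of numbers. *Math. Ann.*, 1993.
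4. T. Bernholt. Robust estimators are hard to compute. Technical report, Dortmund, 2006.
5. C. Calabro, R. Impagliazzo, R. Paturi. A duality between clause width and clause density for SAT. *CCC*, 2006.
6. B. Chazelle. Cutting hyperplanes for divide-and-conquer. *Discrete Comput. Geom.*, 1993.
7. B. Chazelle, J. Friedman. A deterministic view of random sampling and its use in geometry. *Combinatorica*, 1990.
8. L. Chen. On the hardness of approximate and exact (bichromatic) maximum inner product. *CCC*, 2018.
9. T.-J. Chin, Z. Cai, F. Neumann. Robust fitting in computer vision: easy or hard? *ECCV*, 2018.
10. H. Edelsbrunner, J. O'Rourke, R. Seidel. Constructing arrangements of lines and hyperplanes with applications. *SIAM J. Comput.*, 1986.
11. J. Erickson. New lower bounds for convex hull problems in odd dimensions. *SIAM J. Comput.*, 1999.
12. J. Erickson, S. Har-Peled, D. Mount. On the least median square problem. *Discrete Comput. Geom.*, 2006.
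13. J. Erickson, R. Seidel. Better lower bounds on detecting affine and spherical degeneracies. *Discrete Comput. Geom.*, 1995.
14. M. Fischler, R. Bolles. Random sample consensus. *Comm. ACM*, 1981.
15. A. Gajentaan, M. Overmars. On a class of $O(n^2)$ problems in computational geometry. *Comput. Geom.*, 1995.
16. P. Giannopoulos, C. Knauer, G. Rote. The parameterized complexity of some geometric problems in unbounded dimension. *IWPEC*, 2009.
17. E. Golod, I. Shafarevich. On the class field tower. *Izv. Akad. Nauk SSSR*, 1964.
18. A. Gupte, V. Vaikuntanathan. The fine-grained hardness of sparse linear regression. Preprint, 2021.
19. V. Guruswami. Constructions of codes from number fields. *IEEE Trans. Inform. Theory*, 2003.
20. S. Har-Peled, P. Indyk, S. Mahabadi. Approximate sparse linear regression. *ICALP*, 2018.
21. O. Hössjer. Exact computation of the least trimmed squares estimate in simple linear regression. *Comput. Statist. Data Anal.*, 1995.
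22. R. Impagliazzo, R. Paturi. On the complexity of $k$-SAT. *J. Comput. System Sci.*, 2001.
23. R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *J. Comput. System Sci.*, 2001.
24. H. W. Lenstra. Codes from algebraic number fields. In *Mathematics and Computer Science II*, 1986.
25. X. Meng, A. Gómez, R. Mazumder. Computation of least trimmed squares: a branch-and-bound framework with hyperplane arrangement enhancements. arXiv:2604.11584.
26. D. Mount, N. Netanyahu, C. Piatko, R. Silverman, A. Wu. On the least trimmed squares estimator. *Algorithmica*, 2014.
27. M. Pătraşcu, R. Williams. On the possibility of faster SAT algorithms. *SODA*, 2010.
28. P. Rousseeuw. Least median of squares regression. *J. Amer. Statist. Assoc.*, 1984.
29. P. Rousseeuw, K. Van Driessen. Computing LTS regression for large data sets. *Data Min. Knowl. Discov.*, 2006.
30. B. Saha, Y. Xu, C. Ye. Furthest pair requires quadratic time in superconstant dimension under SETH. Preprint, 2026 (cited from memory; not used in the proofs).
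31. L. Stockmeyer, A. Meyer. Word problems requiring exponential time. *STOC*, 1973.
32. M. Tsfasman, S. Vlăduţ. Infinite global fields and the generalized Brauer–Siegel theorem. *Moscow Math. J.*, 2002.
33. R. Williams. On the difference between closest, furthest, and orthogonal pairs. *SODA*, 2018.

## Appendix A Proof of Theorem 1

**Correctness.** Suppose a cell reaches the minimization in Step 2. Then $n_{\rm in}\le h\le n_{\rm in}+n_{\rm tie}$, so $q(x)+(h-n_{\rm in})t^2$ equals the objective of (1) on the cell. By continuity it does so on the closure. The minimum is attained, because a convex quadratic that is bounded below on a closed polyhedron attains its infimum. Thus every recorded value is a value of the objective.

Let $x^*$ solve (1) and put $t^*=\sqrt{f_{h:n}(x^*)}$. Fewer than $h$ absolute residuals at $x^*$ are below $t^*$, and at least $h$ are at most $t^*$. Every cell containing $(x^*,t^*)$ therefore passes Step 1, and the optimal value is recorded.

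**Cost.** The tree of cells before pruning does not depend on $h$. A cell at depth $j$ is crossed by at most $s_j=2n/r^j$ hyperplanes. Only depths with $s_j\ge1/r$ occur, so $s_j+1=O(s_j)$.

A cell of dimension at most $p$ has at most $Cr^p\le r^{p+\varepsilon/2}$ pieces, again of dimension at most $p$. If it lies at depth $j$, its whole subtree costs $O(s_j^{p+\varepsilon})$.

Charge each full-dimensional cell that passes Step 1 for its own work, for creating and testing its pieces, and for the subtrees of its lower-dimensional pieces. At depth $j$ the charge is $O(s_j^{p+\varepsilon})$. A full-dimensional cell has $n_{\rm tie}=0$, so it passes Step 1 for at most $s_j+1$ values of $h$. Hence

$$\sum_hT(h)\le\sum_j(Cr^{p+1})^j\,O(s_j^{p+1+\varepsilon})=O(n^{p+1+\varepsilon})\sum_j(Cr^{-\varepsilon})^j=O(n^{p+1+\varepsilon}).\qquad\blacksquare$$

## Appendix B Proof of Theorem 2

**Notation.** Put $\eta=\varepsilon/(2p)$ and take $\kappa,\Delta$ from (H). Let $\Phi$ be a $(\kappa,\Delta)$-formula on $m$ variables. Let $\mathcal P$ be the space of real polynomials of degree less than $p$.

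The proof uses two lemmas, which we prove afterwards.

**Lemma 1 (Interpolation).** *There is a constant $R$ with the following property. In time $\mathrm{poly}(m)$ we can compute positive integers $W,Y$ with $8RW\le Y=O(2^{(1+\eta)m/p})$, distinct integer sites $c_1,\dots,c_R\in[0,Y]$, and $\mathrm{poly}(m)$-time membership tests for sets $A_1,\dots,A_R\subseteq\mathbb Z$, such that:*

- *(a) $A_1=\mathbb Z$, and $A_r+W=A_r$ for all $r$;*
- *(b) if $\Phi$ is satisfiable, some $\varphi\in\mathcal P$ has $\varphi(c_r)\in A_r\cap[-Y,Y]$ for all $r$;*
- *(c) if some $\varphi\in\mathcal P$ has $\varphi(c_r)\in A_r$ for all $r$, then $\Phi$ is satisfiable.*

**Lemma 2 (Large Coverage).** *Let $N,t,n$ be integers with $N/2<t\le N-2Y$ and $n\ge R(2N+1)$. For each of LTS and LQS we can construct, in time $n\,\mathrm{poly}(m,\log n)$, a threshold and $n$ points such that the optimal value at $h=R(2t+1)$ is at most the threshold if and only if $\Phi$ is satisfiable. The points do not depend on $t$.*

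All instances below have $n=\Theta(Y)$. Since $(1+\eta)(1-\varepsilon/p)\le1-\eta$, solving them in time $O(n^{p-\varepsilon})$ contradicts (H).

**Part 1.** Take the points $(c_r,y)$ with $y\in A_r\cap[-Y,Y]$. A polynomial passes through at most one point per site. By Lemma 1, one passes through $R$ points exactly when $\Phi$ is satisfiable.

For penalized trimming take $\tau=1/4$. At most one point per site has loss below $1/4$. The objective is thus at least $(n-R)/4$, with equality exactly when $R$ points are fitted.

**Part 2.** Let $N$ be a constant multiple of $Y$, so large that $t=N-2Y$ satisfies $t>N/2$ and $2t+1\ge\alpha(2N+1)$. Put $h=R(2t+1)$ and $n=\lceil h/\alpha\rceil$. Then $n\ge R(2N+1)$ and $\lfloor\alpha n\rfloor=h$, so Lemma 2 applies.

**Part 3.** Take $N=8Y$ and $n=R(2N+1)$, and draw $t$ uniformly from the integers in $(4Y,6Y]$. The resulting coverages form a constant fraction of $[n/2,n]$, and they share one dataset. The assumed algorithm therefore decides $\Phi$ in expected time $O(n^{p-\varepsilon})$. Stopping it at a large multiple of this time contradicts (H).

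**Part 4.** Apply Lemma 1 with $p-1$ in place of $p$ and the same $\eta$. Take the points $(c_r,(c_r+1)y)$ with $y\in A_r\cap[-Y,Y]$. Let $n$ be a large constant multiple of $Y$ and let $h=\lfloor\alpha n\rfloor>R+1$. Add $h-R$ copies of $(-1,0)$, and fill up to $n$ points with $(-1,1),(-1,2),\dots$.

A polynomial that misses $(-1,0)$ fits at most $R+1$ points. One that passes through it has the form $(c+1)\varphi(c)$ with $\deg\varphi<p-1$. Hence $h$ points can be fitted exactly when $\Phi$ is satisfiable. Since $n=O(2^{(1+\eta)m/(p-1)})$, an $O(n^{p-1-\varepsilon})$ algorithm contradicts (H). $\blacksquare$

### Proofs of the Lemmas

**Proof of Lemma 1.** Put $\delta=\eta/(p(K+\kappa p))$ and $d=\lceil\delta m\rceil$. Cut each color class into *groups* of $pd$ variables. After adding dummy variables, we may assume there are exactly $G=\lfloor1/(p\delta)\rfloor+K$ full groups. Split group $g$ into $p$ *parts* $(g,0),\dots,(g,p-1)$ of $d$ variables each.

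Fix $G$ distinct primes larger than $p$. Let $q_g$ be the least power of the $g$th prime that is at least $2^d$. Then

$$W:=\prod_gq_g=O(2^{m/p+K\delta m}).$$

Suppose $\varphi\in\mathcal P$ takes integer values at $0,\dots,p-1$. It *encodes* the assignment that gives part $(g,i)$ the lowest $d$ bits of $\varphi(i)\bmod q_g$. By the Chinese remainder theorem and interpolation, every assignment is encoded by some $\varphi$ with $0\le\varphi(i)<W$ for $0\le i<p$.

Newton's interpolation formula shows that $\varphi(\mathbb Z)\subseteq\mathbb Z$ and that $(p-1)!\,\varphi$ has integer coefficients. Since $q_g$ is coprime to $(p-1)!$,

$$c\equiv i\pmod{q_g}\quad\Longrightarrow\quad\varphi(c)\equiv\varphi(i)\pmod{q_g}.\tag{2}$$

The first $p$ sites are $0,\dots,p-1$, each with $A_r=\mathbb Z$. We add one site for each *view*, meaning a nonempty set of at most $\kappa$ parts from distinct groups. The total number $R$ of sites is a constant.

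For a view, choose $c_r\equiv i\pmod{q_g}$ for each of its parts $(g,i)$. By adding multiples of the product of these moduli, we make all sites distinct and keep $c_{\max}=O(2^{\kappa d})$. An integer $u$ assigns to each part $(g,i)$ of the view the lowest $d$ bits of $u\bmod q_g$. Put $u$ in $A_r$ if these values satisfy every clause whose variables all lie in the view. This gives (a).

The variables of a clause have distinct colors, so each clause lies in some view. By (2), $\varphi$ encodes a satisfying assignment if and only if $\varphi(c_r)\in A_r$ for all $r$. This proves (c).

If $0\le\varphi(i)<W$ for $0\le i<p$, Lagrange's formula gives $|\varphi(c_r)|\le pWc_{\max}^{p-1}$. Thus (b) holds with

$$Y=8RpWc_{\max}^{p-1}=O(2^{m/p+(K+\kappa p)\delta m})=O(2^{(1+\eta)m/p}).\qquad\square$$

**Proof of Lemma 2.** At every site place points with *indices* $j=-N,\dots,N$. Fill up to $n$ points with indices $N+2,N+4,\dots$ at site $c_1$. The response of each point will be a perturbation of its index.

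Call a set of $h$ points *aligned* if, for some $\varphi\in\mathcal P$, it consists at each site $c_r$ of the consecutive indices $u_r-2t,\dots,u_r$, where $u_r=\varphi(c_r)$. The filler points cannot occur in such a run, so

$$0<2t-N\le u_r\le N\qquad\text{and}\qquad u_r-2t<0.\tag{3}$$

Let $V=\#\{r:u_r\notin A_r\}$. We claim that

$$\Phi\text{ is satisfiable}\iff\text{some aligned set has }V=0.\tag{4}$$

The backward direction is Lemma 1(c). For the forward direction, take $\varphi$ from Lemma 1(b). The interval $[2t-N,N]$ has length at least $4Y\ge2Y+W$, so adding a multiple of $W$ to $\varphi$ moves all the values $\varphi(c_r)$ into it.

*LQS.* At site $c_r$, give index $j$ the response $j+\frac12$ if $j\ge0$ and $j\notin A_r$, and the response $j$ otherwise. Use the threshold $t^2$.

An interval of length $2t$ contains at most $2t+1$ responses from one site. If it contains that many, their indices are consecutive. The lowest index is then negative, so its response is unperturbed. Hence the highest index $u_r$, which is positive, must lie in $A_r$, and the interval must be $[u_r-2t,u_r]$.

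It follows that $\psi\in\mathcal P$ has $h$ residuals of size at most $t$ exactly when $\varphi=\psi+t$ defines an aligned set with $V=0$. Now apply (4).

*LTS.* Let $\pi_r$ be the fraction of residues modulo $W$ that lie outside $A_r$, and let $\pi=\sum_r\pi_r$. Define

$$g_r(j)=\begin{cases}\mathbf 1[j\notin A_r]-\pi_r,&j\ge0,\\0,&j<0.\end{cases}$$

Put $\Gamma=n^{p(2p+1)}$ and $\lambda=1/(10\Gamma n^2)$. At site $c_r$, give index $j$ the response $j+\lambda\zeta_{rj}$, where $\zeta_{rj}=g_r(j)-g_r(j-1)\in[-1,1]$.

For a set $S$ of $h$ points, let $\Pi_S$ be the orthogonal projection of $\mathbb R^S$ onto the orthogonal complement of the evaluations of $\mathcal P$. Let $\rho_S$ be the image under $\Pi_S$ of the vector of indices. The LTS value is the minimum over $S$ of

$$\mathrm{RSS}(S)=\|\rho_S\|^2+2\lambda\langle\rho_S,\zeta_S\rangle+\lambda^2\|\Pi_S\zeta_S\|^2.\tag{5}$$

The squared distances from $w$ distinct integers to a real number sum to at least $(w^3-w)/12$. For $w\ge1$, equality requires that the integers be consecutive and that the number be their mean. Since $w^3-w$ is strictly convex on $[0,\infty)$, summing over sites gives

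$$\|\rho_S\|^2\ge v_0:=R\sum_{j=-t}^tj^2,$$

with equality if and only if $S$ is aligned. We use the threshold

$$v^*=v_0+\lambda t(1-2\pi)\le v_0+0.1/\Gamma.$$

Suppose $S$ is not aligned. The number $\|\rho_S\|^2$ is rational, and its denominator divides the Gram determinant of a maximal independent set of columns of the design on $S$. By Hadamard's inequality and $c_{\max}\le n$, that determinant is at most $\Gamma$. Hence $\|\rho_S\|^2\ge v_0+1/\Gamma$. All indices are at most $3n$ in absolute value, so $|\langle\rho_S,\zeta_S\rangle|\le3n^2$. Then (5) gives $\mathrm{RSS}(S)\ge v_0+0.4/\Gamma>v^*$.

Suppose $S$ is aligned. Then $\rho_S$ has entries $j-u_r+t$, and summation by parts gives

$$\sum_{j=u_r-2t}^{u_r}(j-u_r+t)\zeta_{rj}=t\,g_r(u_r)+t\,g_r(u_r-2t-1)-\sum_{j=u_r-2t}^{u_r-1}g_r(j).$$

The middle term vanishes by (3). The last sum is at most $W$ in absolute value, because $g_r$ sums to zero over any $W$ consecutive nonnegative integers. Therefore

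$$\langle\rho_S,\zeta_S\rangle=t(V-\pi)+E,\qquad|E|\le RW\le t/8.$$

The last term of (5) lies in $[0,\lambda^2n]\subseteq[0,\lambda t/4]$. We conclude that

$$\big|\mathrm{RSS}(S)-v^*-\lambda t(2V-1)\big|\le\lambda t/2.$$

Thus $\mathrm{RSS}(S)\le v^*$ exactly when $V=0$, and (4) finishes the proof. All numbers used have $O(\log n)$ bits. $\square$

## Appendix C Proof of Theorem 3

**Notation.** Take $\kappa,\Delta$ from (H) with $\eta=\varepsilon/2$, and let $\Phi$ be a $(\kappa,\Delta)$-formula on $m$ variables. Let $k\ge2K$ be a constant, and let $m$ be large.

- **Blocks.** Put $d=\lceil m/(k-K)\rceil$. Cut the color classes into $k$ blocks of $d$ variables, adding dummy variables and blocks as needed. Write $j\prec i$ if block $j$ has a smaller color than block $i$.
- **Vectors.** Let $e_0,\dots,e_k$ be the standard basis of $\mathbb Q^{k+1}$. Block $j$ will have an integer $z_j$ and an integer vector $w_j$ supported on $\{0\}\cup\{i:j\prec i\}$. Define
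$$v_j(s)=e_j-s\,w_j-z_j\,s(s-1)\,e_0.$$
- **Dictionary.** Given finite sets $\mathcal S_j\subset\mathbb Z$, the list $\mathcal V$ consists of all $v_j(s)$ with $s\in\mathcal S_j$. There is also a target $b\in\mathbb Z^{k+1}$.
- **Transversals.** A *transversal* is a choice $s=(s_j)\in\prod_j\mathcal S_j$. Its $k$ vectors form a triangular system. They span the hyperplane $\nu^\perp$, where
$$\nu_0=1,\qquad\nu_j=s_j\langle w_j,\nu\rangle+z_js_j(s_j-1).\tag{6}$$
Put $\Psi(s)=\sum_{j\ge1}b_j\nu_j$. Then $b$ lies in this hyperplane exactly when $\Psi(s)=-b_0$.

Again we state two lemmas and prove them afterwards.

**Lemma 3 (Packing).** *Fix a polynomial $F$ of degree at most $D$ with nonnegative integer coefficients. Let $S\ge2$ bound both its number of variables and the sum of its coefficients. For large $L$, we can compute in time $2^{o(L)}$ a modulus $Z$ and maps*

$$\mathrm{Enc}:\{0,1\}^L\to\mathbb Z/Z\mathbb Z,\qquad\mathrm{Dec}:\mathbb Z/Z\mathbb Z\to\mathbb Z^L,$$

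*which can then be evaluated in time $\mathrm{poly}(L)$, such that*

$$\mathrm{Dec}\big(F(\mathrm{Enc}\,u^1,\mathrm{Enc}\,u^2,\dots)\big)=\big(F(u^1_\ell,u^2_\ell,\dots)\big)_{\ell=1}^L$$

*for all $u^1,u^2,\ldots\in\{0,1\}^L$. All prime factors of $Z$ exceed $L$, and $\log Z=O(D^2L\log S)$ with an absolute constant.*

**Lemma 4 (Only Transversals Succeed).** *There are a prime $Q$ and integer parameters $(\bar w,\bar z,\bar b)$, depending only on $k$ and $\prec$, with the following property. Suppose $(w,z,b)\equiv(\bar w,\bar z,\bar b)\pmod Q$, and suppose every element of every $\mathcal S_j$ is $1$ modulo $Q$. Then every transversal has $\Psi(s)\equiv-\bar b_0\pmod Q$, and the following are equivalent:*

- *(i) some transversal has $\Psi(s)=-b_0$;*
- *(ii) $b$ lies in the span of at most $k$ members of $\mathcal V$;*
- *(iii) some $\nu$ with $\nu_0=1$ is orthogonal to $k+1$ members of the list $(\mathcal V,b)$.*

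There are only finitely many orders $\prec$, so these parameters can be built into the reduction.

**Counting Falsified Clauses.** Each block meets at most $\Delta d$ clauses. We can therefore distribute the clauses greedily into $L=\kappa\Delta d$ *lanes*, so that clauses in one lane meet disjoint sets of blocks. The blocks of a clause, in order of color, form its *path*. Each block on the path contains exactly one variable of the clause.

Let $F$ be $\Psi$ with $z=0$, viewed as a polynomial in the $b_j$ ($j\ge1$), the $s_j$ and the $w_{ji}$. By (6),

$$F=\sum_{j_1\prec\dots\prec j_l}b_{j_1}\,s_{j_1}w_{j_1j_2}\,s_{j_2}w_{j_2j_3}\cdots s_{j_l}w_{j_l0},$$

where the sum is over all nonempty chains. Apply Lemma 3 to $F$ with $D=2K+1$ and $S=(k+3)^{K+2}$.

We define vectors in $\{0,1\}^L$ by their entries in each lane:

- $\hat b_j$ is $1$ if a path of the lane starts at $j$;
- $\hat w_{ji}$ is $1$ if a path of the lane steps from $j$ to $i$;
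- $\hat w_{j0}$ is $1$ if a path of the lane ends at $j$;
- for an assignment $\xi\in\{0,\dots,2^d-1\}$ to block $j$, $\hat s_j(\xi)$ is $1$ if a clause of the lane has a literal in block $j$ and $\xi$ falsifies it.

The paths of a lane are disjoint. So, on the entries of one lane, $F$ counts the clauses of that lane falsified by the assignment $(\xi_1,\dots,\xi_k)$.

**The Instances.** Since $Q$ and $Z$ are coprime, we can choose integers with the following residues and ranges.

| Integer | Modulo $Q$ | Modulo $Z$ | Range |
|---|---|---|---|
| $w_{ji}$ | $\bar w_{ji}$ | $\mathrm{Enc}\,\hat w_{ji}$ | $[1,QZ]$ |
| $b_j$, $j\ge1$ | $\bar b_j$ | $\mathrm{Enc}\,\hat b_j$ | $[1,QZ]$ |
| $z_j$ | $\bar z_j$ | $0$ | $[1,QZ]$ |
| $s_j(\xi)$ | $1$ | $\mathrm{Enc}\,\hat s_j(\xi)$ | $(\xi QZ,(\xi+1)QZ]$ |

Let $\mathcal S_j$ consist of the $2^d$ integers $s_j(\xi)$. Transversals now correspond to assignments. By Lemma 3, an assignment satisfies $\Phi$ exactly when its transversal has $\mathrm{Dec}(\Psi(s))=0$.

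All the chosen integers are positive and at most $X=2^dQZ$. The recursion (6) has depth at most $K$, so

$$1\le\Psi(s)\le M:=\big((k+2)X^3\big)^{K+1}.$$

For each integer $T\in[1,M]$ with $T\equiv-\bar b_0\pmod Q$ and $\mathrm{Dec}(T)=0$, form an instance with $b_0=-T$. Then $\Phi$ is satisfiable if and only if (i) holds for one of these instances.

**Parts 1–3.** Read each vector $v$ in $(\mathcal V,b)$ as the equation $\sum_{j\ge1}v_jx_j=-v_0$, whose left side is nonzero. Condition (iii) is then the problem of Part 1. Condition (ii) is the problem of Part 2, where $A$ has the members of $\mathcal V$ as columns.

For Part 3, solve $Ay=b$; if there is no solution, (ii) fails. Take $y$ as the response vector and a basis of $\ker A$ as the columns of the design matrix. The residual vectors are then exactly the solutions $e$ of $Ae=b$. Hence (1) has value zero at $h=n-k$ if and only if (ii) holds. This conversion takes time $O(n^3)$, and Cramer's rule keeps all entries to $O(\log n)$ bits.

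**Running Time.** Each instance has $k2^d\le n\le k2^d+1$. Lemma 3 gives $\log_2M\le C_1d\log k$ for large $m$, where $C_1$ depends on $\kappa$ and $\Delta$ but not on $k$. In particular, all entries have $O(\log n)$ bits for fixed $k$. An $O(n^{(1-\varepsilon)k})$ algorithm for any of the three problems decides $\Phi$ in time

$$2^{o(m)}\,M\,n^{(1-\varepsilon)k+3}\le2^{\theta m+o(m)},\qquad\theta=\frac{(1-\varepsilon)k+3+C_1\log k}{k-K}.$$

The first factor includes the repetitions needed to reduce the error probability. For all large $k$ we have $\theta<1-\varepsilon/2$, which contradicts (H). $\blacksquare$

### Proofs of the Lemmas

**Proof of Lemma 3.** We use two published facts.

- **Class field towers** [17, 32]. There is a constant $C_0\ge1$ such that, for every $N=2^j\ge2$, some totally real number field of degree $N$ has discriminant at most $C_0^N$ and has the prime $2$ completely split. (Start from a real quadratic field whose discriminant is a product of twelve primes congruent to $1$ modulo $8$. By genus theory and the Golod–Shafarevich inequality, it has an infinite unramified totally real $2$-tower in which the primes above $2$ split.)
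- **Transference** [3]. For a lattice in $\mathbb R^N$, the covering radius times the length of a shortest nonzero dual vector is at most $N/2$.

Let $N$ be the power of two in $(\frac14\log_2L,\frac12\log_2L]$. Let $\mathcal O$ be the ring of integers of such a field, embedded in $\mathbb R^N$ by its real embeddings $\sigma_1,\dots,\sigma_N$.

*Step 1: packing $N$ lanes into $\mathcal O$.* The dual lattice of $\mathcal O$ is the inverse different, whose nonzero elements have norm at least $C_0^{-N}$ in absolute value. By the AM–GM inequality they have length at least $\sqrt N/C_0$. Hence $\mathcal O$ has covering radius at most $C_0\sqrt N/2$.

Let $P$ be the power of two in $(S,2S]$. Since $2$ splits completely, $\mathcal O/P\mathcal O\cong(\mathbb Z/P\mathbb Z)^N$ as rings. So each $u\in\{0,1\}^N$ has a representative $\gamma_u\in\mathcal O$ of length at most $C_0S\sqrt N$. On Boolean inputs $F$ takes values in $[0,S]$. Therefore $F(\gamma_{u^1},\gamma_{u^2},\dots)$ determines the value of $F$ in all $N$ lanes.

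*Step 2: passing to rationals.* Take two input tuples whose values differ in some lane, and let $\chi\in\mathcal O\setminus\{0\}$ be the difference of the two corresponding values of $F$. Let $\mu_i^2$ be $1$ plus the sum of $\sigma_i(\gamma)^2$ over the at most $2S$ arguments $\gamma$. Then $|\sigma_i(\chi)|\le2S\mu_i^D$, and the average of the $\mu_i^2$ is at most $1+2C_0^2S^3$. By AM–GM,

$$\prod_{i=1}^N2S\mu_i^D\le\Lambda:=\big(2S(1+2C_0^2S^3)^{D/2}\big)^N.$$

Each factor on the left is at least $1$, and $\prod_i|\sigma_i(\chi)|\ge1$. Hence $|\sigma_1(\chi)|\ge1/\Lambda$.

Round $\sigma_1(\gamma_u)$ to a multiple $\rho_u$ of $2^{-B}$. This changes each value of $F$ by at most $SD(C_0S\sqrt N+1)^D2^{-B}$, which is below $1/(4\Lambda)$ for some $B=O(DN\log S)$. We have shown that a table $(\rho_u)$ of multiples of $2^{-B}$, each at most $C_0S\sqrt N+1$ in absolute value, exists with the property that

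$$F(\rho_{u^1},\rho_{u^2},\dots)\text{ determines the value of }F\text{ in all }N\text{ lanes.}\tag{7}$$

The reduction never constructs the number field. There are $2^{O(B2^N)}=2^{O(\sqrt L\log L)}$ candidate tables, and (7) can be checked in time $\mathrm{poly}(L)$. We find a table by exhaustive search.

*Step 3: packing $L$ lanes.* The numbers $2^{BD}F(\rho_{u^1},\rho_{u^2},\dots)$ are integers of absolute value at most $2^{B'}$, for some $B'$ with $8N\le B'=O(D^2N\log S)$. Since $2^{B'}\ge L^2$, the interval $(2^{B'+1},2^{B'+2})$ contains $\lceil L/N\rceil$ primes. They have size $\mathrm{poly}(L)$, so a sieve finds them. Let $Z$ be their product. Then $\log Z=O(D^2L\log S)$.

Cut a vector in $\{0,1\}^L$ into pieces $u$ of length $N$, padding with zeros, and assign one piece to each prime. Let its encoding be congruent to $\rho_u$ modulo that prime; this makes sense because the primes are odd. The residue of $F$ modulo each prime determines the corresponding integer above, and hence its $N$ lanes by (7). Thus $\mathrm{Dec}$ is a table lookup. On residues that never occur we define it arbitrarily. $\square$

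**Proof of Lemma 4.** For each block define

$$f_{j1}=e_j-w_j,\qquad f_{j2}=w_j+z_je_0,\qquad f_{j3}=e_0.$$

For a *pattern* $\mu\in\{0,1,2,3\}^k$, let $E_\mu$ be the matrix with columns $f_{jl}$, $l\le\mu_j$. Write $|\mu|=\sum_j\mu_j$ and $\mathbf 1=(1,\dots,1)$. Let $\Pi$ delete coordinate $0$. By triangularity the vectors $\Pi f_{j1}$ always form a basis. So $H=\operatorname{span}E_{\mathbf 1}$ is a hyperplane that does not contain $e_0$.

*Step 1: generic parameters.* Treat the $w_{ji}$ and $z_j$ as indeterminates, and put $b=\sum_j\beta_jf_{j1}$ with further indeterminates $\beta_j$. We prove two rank inequalities over the field of rational functions.

(A) *If $|\mu|\le k$ and $\mu\ne\mathbf 1$, then $\operatorname{rank}[E_\mu\ b]>\operatorname{rank}E_\mu$.*

Otherwise the span of $E_\mu$ contains $H$, because $E_\mu$ does not involve $\beta$. Then the span equals $H$ and $|\mu|=k$. So some $\mu_j\ge2$, and $w_j+z_je_0\in H$. Since $H$ does not involve $z_j$, this forces $e_0\in H$, a contradiction.

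(B) *Let $E$ be $E_\mu$ or $[E_\mu\ b]$, where all $\mu_j\le2$. If $E$ has $k+1$ columns and $E\ne[E_{\mathbf 1}\ b]$, then $\operatorname{rank}E>\operatorname{rank}\Pi E$.*

The $k+1$ columns of $\Pi E$ satisfy a linear relation whose coefficients do not involve $z$. The vectors $\Pi f_{j1}$ are independent, and $\Pi b$ is independent of every proper subset of them. So the relation involves some $\Pi f_{j2}$. The same combination of the columns of $E$ is a multiple of $e_0$ in which $z_j$ has a nonzero coefficient. Thus $e_0\in\operatorname{span}E$, which proves (B).

*Step 2: fixing residues.* For each of the finitely many instances of (A) and (B), choose a nonzero minor of maximal order in the matrix on the left. Choose integers $(\bar w,\bar z,\bar\beta)$ at which none of these minors and no $z_j$ vanishes. Let $\bar b$ be the resulting value of $b$, and let $Q$ be a prime that divides none of these nonzero values.

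Now take any integers $(w,z,b)\equiv(\bar w,\bar z,\bar b)\pmod Q$. The chosen minors remain nonzero, so each matrix on the left has at least its generic rank. Each matrix on the right is a specialization of the generic one, because $\Pi b$ takes every value as $\beta$ varies. It therefore has at most its generic rank. Hence (A) and (B) hold over $\mathbb Q$ for all such integers.

At the parameters $(\bar w,\bar z,\bar b)$ and $s=\mathbf 1$ we have $\bar b\in H$, which says that $\Psi=-\bar b_0$. Since $\Psi$ is a polynomial with integer coefficients, the congruence in the lemma follows.

*Step 3: selections are patterns.* Suppose a selection takes the distinct elements $s,s',s'',\dots$ from $\mathcal S_j$. Put

$$w_j'=s\,w_j+z_js(s-1)e_0,\qquad z_j'=z_jss',$$

leaving a parameter unchanged if too few elements are selected to define it. Then $(w',z')\equiv(w,z)\pmod Q$, and

$$v_j(s)=e_j-w_j',\qquad s\,\frac{v_j(s)-v_j(s')}{s'-s}=w_j'+z_j'e_0.$$

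The second divided difference of $v_j$ is $-z_je_0\ne0$, and higher ones vanish. So the selection spans the same space as $E_\mu$ at the parameters $(w',z')$, where $\mu_j$ is the number of vectors selected from block $j$, capped at $3$.

*Step 4: the equivalence.* By (6), (i) implies (ii) and (iii). If (ii) holds, (A) forces $\mu=\mathbf 1$, which gives (i).

If (iii) holds, the span of the $k+1$ selected vectors does not contain $e_0$, because $\nu_0=1$. So all $\mu_j\le2$, and $\Pi$ preserves the rank of the selection. By (B), the selection is a transversal together with $b$. Then $\nu$ is given by (6) and $\langle b,\nu\rangle=0$, which is (i). $\square$

### C.1 Proof of Corollary 2

Take an instance of Theorem 3, Part 1, with $k=p$. For each $i$, the polynomial $\langle a_i,(1,c,\dots,c^{p-1})\rangle$ in $c$ has fewer than $p$ roots. In time $O(n^3)$ we can thus find an integer $c\in[1,pn]$ for which $u=(1,c,\dots,c^{p-1})$ has $\langle a_i,u\rangle\ne0$ for all $i$.

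Change coordinates so that $u$ is the first basis vector, and divide equation $i$ by $\langle a_i,u\rangle$. It becomes $y_i'=x_1+\langle a_i',x'\rangle$ with $a_i'\in\mathbb Q^{p-1}$. A set of these equations has a common solution exactly when the points $(a_i',y_i')$ lie on a nonvertical hyperplane. $\blacksquare$
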